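# Triangular Caffarelli Bounds: How Lipschitz Are Conditional Brenier Maps and Autoregressive Flows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caffarelli's theorem states that the optimal transport map from a Gaussian to a strongly log-concave measure has a Lipschitz constant that does not depend on the dimension. Conditional generative models and autoregressive flows learn triangular maps instead, which generate one block of variables at a time. We determine how much of the theorem survives for these maps, for targets with condition number $\kappa$. We prove a sharp, dimension-free stability bound for Brenier maps in the supremum norm, and deduce that the worst-case Lipschitz constant of a conditional Brenier map is of order $\sqrt\kappa$ in every dimension. With more blocks, the constant grows exponentially in their number. For the Knothe-Rosenblatt map on $\mathbb R^d$, the growth factor per coordinate is exactly $(\kappa+1)/(2\sqrt\kappa)$. Its partial derivatives nevertheless have dimension-free moments of every order below $2(\kappa+1)/(\sqrt\kappa-1)^2$. Finally, for every $\kappa>1$ we construct targets that no autoregressive flow in the given variable order can approximate in total variation, unless its Lipschitz constant grows polynomially with $d$.

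## 1 Introduction

A transport map that turns Gaussian noise into samples is most useful when it is Lipschitz, since its Lipschitz constant controls how errors in the input propagate. For strongly log-concave targets, Caffarelli's contraction theorem [8] bounds this constant for the Brenier map, independently of the dimension. Similar bounds hold for maps built from diffusions [17, 25], and the theorem continues to be extended [1, 13]. Many applications, however, need a *triangular* map. Vector quantile regression and conditional simulation use maps with two blocks [5, 9], while autoregressive flows [14] use one block per coordinate and target the Knothe-Rosenblatt (KR) map. We ask whether these maps also satisfy dimension-free Lipschitz bounds.

**Regularity of Triangular Maps.** For Gaussian targets the answer is positive. The maps are then affine, with closed forms given by Muzellec and Cuturi [26], and have the same Lipschitz constant as the Brenier map. To our knowledge the question has remained open beyond such special cases. Smoothness results for KR maps [4, 15] do not provide dimension-free constants, and those of Kolesnikov and Röckner [21] are integrated Sobolev estimates.

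For larger blocks, one must also understand how a Brenier map changes with its target. Dimension-free bounds are known in $L^2$ [24], whereas pointwise results rely on elliptic estimates on bounded domains [12, 23]. Khudiakova, Maas and Pedrotti [16] proved that an $L$-log-Lipschitz perturbation of an $\alpha$-strongly log-concave measure lies within $W_\infty$ distance $L/\alpha$ of it, but their coupling is not the one induced by Brenier maps.

In machine learning, poor conditioning is a documented failure mode of flows [6]. Koehler, Mehta and Risteski [19] asked which distributions admit well-conditioned flows. Lee et al. [22] gave a positive result for log-concave targets, using deep affine couplings with Gaussian padding.

**Our approach.** We study how an optimal map between conditionals moves with the conditioning variable, and how these motions accumulate. This gives three results.

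1. Conditional Brenier maps satisfy a dimension-free bound of the optimal order $\sqrt\kappa$ (Propositions 1 to 4).
2. KR maps satisfy no dimension-free Lipschitz bound for any $\kappa>1$. We compute the exact worst case of each partial derivative (Proposition 4).
3. For $\kappa\le2$, the largest partial derivative at a *typical* input is $d^{\Theta((\kappa-1)^2)}$ in the worst case. The lower bound extends to the Lipschitz constant of every approximating autoregressive flow (Propositions 5 and 6).

**Paper Structure.** Section 2 collects definitions and the published results we use. Section 3 treats a single conditional map. Sections 4 and 5 study worst-case and typical inputs respectively. The two lower-bound constructions are in the supplementary material.

**Notations.** We write $\gamma$ or $\gamma_n$ for the standard Gaussian measure, and $\Phi$ for its one-dimensional distribution function. The Euclidean norm is $|\cdot|$, the push-forward is $F_\sharp\gamma$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $\kappa>1$, set
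$$c_\kappa=\frac{\kappa-1}{2\sqrt\kappa},\qquad \bar c_\kappa=\min\Big\{\frac{\kappa-1}{2},\sqrt{\frac{\kappa-1}{2}}\Big\},\qquad \rho=\sqrt{1+c_\kappa^2}=\frac{\kappa+1}{2\sqrt\kappa},\qquad \sigma=\sqrt{1+\bar c_\kappa^2}.$$
Considering $\kappa\le3$ and $\kappa\ge3$ separately gives $c_\kappa\le\bar c_\kappa\le\sqrt3\,c_\kappa$. Hence $\rho\le\sigma\le\min\{\sqrt3\rho,\rho^3\}$.

## 2 Triangular Transport: Conditionals, Contractions and Curvature

**Log-Concave Targets.** A probability measure $e^{-W}$ is $\alpha$-strongly log-concave if $W$ is $\alpha$-strongly convex. It then satisfies [3]
$$\operatorname{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2,\qquad \mathbb E e^{f-\mathbb Ef}\le e^{\operatorname{Lip}(f)^2/(2\alpha)}.\tag{1}$$

Let $\mathcal C_\kappa$ be the class of probability measures $\nu=e^{-V}$ with $V$ smooth and $I\preceq\nabla^2V\preceq\kappa I$. We also require each higher derivative of $V$ to be bounded, but these bounds enter no estimate. Marginals and conditionals of $\nu$ have smooth potentials with the same Hessian bounds. For marginals, the lower bound follows from Prékopa's theorem, and the upper bound follows by differentiating under the integral.

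If $I\preceq M\preceq\kappa I$, $|z|=1$ and $a=\langle Mz,z\rangle$, then $(M-I)(\kappa I-M)\succeq0$ gives
$$|Mz-az|^2\le(a-1)(\kappa-a)\le c_\kappa^2a^2.\tag{2}$$

**Triangular Maps.** Let $B_\nu$ denote the Brenier map from $\gamma$ to $\nu$. Split the coordinates of $\mathbb R^d$ into $m$ consecutive blocks, and let $\nu(\cdot\mid y_{<i})$ be the law of block $i$ given the previous blocks.

**Definition 1 (Triangular transport).** *The triangular transport $T$ from $\gamma$ to $\nu$ is defined recursively by*
$$T_i(x)=B_{\nu(\cdot\,\mid\,T_{<i}(x))}(x_i).$$

For $m=2$ this is the conditional Brenier map [5, 9], also called the Monge-Knothe map [26]. For $m=d$ it is the KR map.

An *autoregressive flow* is a homeomorphism $F$ of $\mathbb R^d$ whose coordinate $F_i$ depends only on $x_1,\dots,x_i$ and increases strictly in $x_i$. Compositions of such flows are again autoregressive flows.

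**Contraction.** By Caffarelli's theorem [8], the Brenier map from $e^{-U}$ with $\nabla^2U\preceq\beta I$ to an $\alpha$-strongly log-concave measure is $\sqrt{\beta/\alpha}$-Lipschitz. Suppose that $\nu=e^{-W}$ with $W$ smooth and $\alpha I\preceq\nabla^2W\preceq\beta I$. Then $B_\nu=\nabla\varphi$ is a smooth diffeomorphism [11], and applying the theorem in both directions gives
$$\beta^{-1/2}I\preceq H:=\nabla^2\varphi\preceq\alpha^{-1/2}I.\tag{3}$$

**The Hessian Metric.** In this setting $H$ is a complete Riemannian metric. Define
$$\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle,\qquad \Gamma(f)=\Gamma(f,f),\qquad \int f\,\mathcal Lg\,d\gamma=-\int\Gamma(f,g)\,d\gamma .$$
Kolesnikov's formula for the curvature of this weighted manifold [20] (see also [18]) implies, for every smooth $u$,
$$\mathcal L\Gamma(u)-2\Gamma(u,\mathcal Lu)\ \ge\ |H^{-1}\nabla u|^2+\big\langle\nabla^2W(B_\nu)\nabla u,\nabla u\big\rangle.\tag{4}$$

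The right side is at least $2\sqrt\alpha\,\Gamma(u)$. By the Bakry-Émery theorem [3], the semigroup $P_s=e^{s\mathcal L}$ therefore contracts Lipschitz constants in the metric $H$ by the factor $e^{-\sqrt\alpha s}$. It contracts the $L^2(\gamma)$ norm of centered functions by the same factor.

## 3 Moving the Target of a Brenier Map

As in [12, 23], we differentiate the transport along a path of targets. The resulting linear equation involves exactly the operator $\mathcal L$, so curvature can replace elliptic estimates.

**Lemma 1.** *Let $\nu_t=e^{-W_t}$, $t\in[0,1]$, be probability measures with $W$ jointly smooth, $\alpha I\preceq\nabla^2W_t\preceq\beta I$ and $|\nabla\partial_tW_t|\le L$. Write $B_t=B_{\nu_t}$. Then $B_1-B_0=\int_0^1\nabla u_t\,dt$ in $L^2(\gamma)$, where for almost every $t$ the function $u_t$ is smooth and satisfies*
$$\mathcal L_tu_t=(\partial_tW_t)\circ B_t,\qquad \sup|\nabla u_t|\le L/\alpha.$$

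*Proof.* Write $B_t=\nabla\varphi_t$ with $\int\varphi_t\,d\gamma=0$, and let $\psi_t$ be the convex conjugate of $\varphi_t$.

We first obtain $L^2$ stability by the usual duality argument [24]. By (3), $\psi_t$ is $\sqrt\alpha$-strongly convex and $\nabla\psi_t$ is $\sqrt\beta$-Lipschitz. Since $\nabla\psi_t\circ B_t=\mathrm{Id}$, the function $f=\psi_s-\psi_t$ satisfies
$$\sqrt\alpha\,\|B_t-B_s\|_{L^2(\gamma)}^2\le\int f\,d(\nu_t-\nu_s),\qquad |\nabla f\circ B_s|\le\sqrt\beta\,|B_t-B_s|.$$
By Cauchy-Schwarz and (1), the integral is at most $\alpha^{-1/2}\chi^2(\nu_t\|\nu_s)^{1/2}\|\nabla f\|_{L^2(\nu_s)}$. The function $W_t-W_s$ is $L|t-s|$-Lipschitz, so (1) also gives $\chi^2(\nu_t\|\nu_s)\le e^{2L^2|t-s|^2/\alpha}-1$.

Thus $t\mapsto\varphi_t$ is Lipschitz into the Hilbert space $H^1(\gamma)$. It has a derivative $u_t$ for almost every $t$, and is the integral of this derivative.

Fix such a $t$ and put $G=(\partial_tW_t)\circ B_t$. For $g\in C_c^\infty$, differentiating $\int g\circ B_t\,d\gamma=\int g\,d\nu_t$ gives
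$$\int\Gamma(g\circ B_t,u_t)\,d\gamma=-\int(g\circ B_t)\,G\,d\gamma.$$
The functions $g\circ B_t$ exhaust $C_c^\infty$, which is dense in $H^1(\gamma)$. Hence $G$ is centered, and $u_t$ is the unique centered weak solution of $\mathcal L_tu_t=G$. It is smooth by elliptic regularity, and equals $-\int_0^\infty P_sG\,ds$.

Finally, let $b=(\nabla\partial_tW_t)\circ B_t$. Then $\nabla G=Hb$, so $\Gamma(G)=\langle Hb,b\rangle\le\alpha^{-1/2}L^2$. Integrating the Bakry-Émery contraction over $s$ gives $\Gamma(u_t)\le\alpha^{-3/2}L^2$. By (3), $|\nabla u_t|^2\le\alpha^{-1/2}\Gamma(u_t)\le L^2/\alpha^2$. ∎

**Proposition 1 (Uniform stability of Brenier maps).** *Let $\nu_0=e^{-W_0}$ and $\nu_1=e^{-W_1}$ be $\alpha$-strongly log-concave, with $W_0,W_1\in C^1(\mathbb R^k)$. Then*
$$\sup_x|B_{\nu_0}(x)-B_{\nu_1}(x)|\le\frac1\alpha\sup_z|\nabla W_0(z)-\nabla W_1(z)|.$$
*Equality holds for two Gaussians with covariance $I/\alpha$.*

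*Proof.* Let $L<\infty$ be the supremum on the right. If both potentials are smooth with bounded Hessians, apply Lemma 1 to their normalized linear interpolation.

In general, let $W_i^s$ be the smooth potential of $\nu_i*\mathcal N(0,sI)$. Let $m_i(z)$ and $\Sigma_i(z)$ be the mean and covariance of the law proportional to $e^{-W_i(y)-|y-z|^2/(2s)}$, which is $(\alpha+1/s)$-strongly log-concave. Then
$$\nabla W_i^s(z)=\frac{z-m_i(z)}s,\qquad \frac{\alpha}{1+\alpha s}I\preceq\nabla^2W_i^s=\frac Is-\frac{\Sigma_i}{s^2}\preceq\frac Is .$$

Interpolate linearly between the potentials of these two laws. The derivative of the mean in a unit direction $e$ is $-\operatorname{Cov}(\langle e,\cdot\rangle,W_1-W_0)$. By (1), $|m_0-m_1|\le L/(\alpha+1/s)$, that is, $|\nabla W_0^s-\nabla W_1^s|\le L/(1+\alpha s)$.

The smooth case therefore gives the bound $L/\alpha$ for every $s>0$. As $s\to0$, the Brenier maps converge in probability [28, Corollary 5.23]. Their limits are continuous, so the bound holds everywhere. ∎

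For strongly log-concave pairs, the $W_\infty$ bound of [16] is thus achieved by feeding the same noise to both Brenier maps.

As an example, take an $\alpha$-strongly log-concave prior on $z$ and a likelihood proportional to $e^{\langle y,Az\rangle-\psi(Az)}$, with $\psi$ convex and all potentials $C^1$. For every value of the noise, the Brenier sample from the posterior is $\|A\|/\alpha$-Lipschitz in the data $y$.

When the joint law is log-concave, the bound can be improved.

**Proposition 2 (Dependence on the conditioning variable).** *For $\nu\in\mathcal C_\kappa$ and any block,*
$$\sup_x\big|B_{\nu(\cdot\mid y)}(x)-B_{\nu(\cdot\mid y')}(x)\big|\le\bar c_\kappa|y-y'|.$$
*If the block has dimension one, $\bar c_\kappa$ can be replaced by $c_\kappa$.*

*Proof.* Integrate out the later blocks, and write $V(y,z)$ for the resulting potential. Put $h=y'-y$. The off-diagonal block of $\nabla^2V$ has norm at most $(\kappa-1)/2$, so Proposition 1 gives the bound with this constant.

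For the constant $\sqrt{(\kappa-1)/2}$, apply Lemma 1 to $\nu_t=\nu(\cdot\mid y+th)$. Fix an admissible $t$ and let $u=u_t/|h|$. The function $\Psi=\Gamma(u)$ is smooth and bounded.

Consider a point where $\Psi>0$ and $\mathcal L\Psi\le0$, and put $\lambda=|\nabla u|$ there. Let $M$ be the Hessian of $V$ at $(y+th,B_t)$, and set
$$e=(0,\nabla u/\lambda),\qquad a=\langle Me,e\rangle,\qquad b=\big\langle Me,(h/|h|,0)\big\rangle.$$
Then $\Gamma(u,\mathcal Lu)=b\lambda$, and (2) gives $b^2\le(a-1)(\kappa-1)$. Using (4) and maximizing over $\lambda$,
$$\Psi^2\le\lambda^2|H^{-1}\nabla u|^2\le2|b|\lambda^3-a\lambda^4\le\frac{27b^4}{16a^3}\le\frac{(\kappa-1)^2}4,$$
because $(a-1)^2/a^3\le4/27$ for $a\ge1$. Hence $\mathcal L\Psi>0$ wherever $\Psi>(\kappa-1)/2$.

The bounded $C^2$ function $Z=(\Psi-(\kappa-1)/2)_+^3$ therefore satisfies $\mathcal LZ\ge0$, with strict inequality on $\{Z>0\}$. Testing against $\chi^2Z$ for a cutoff $\chi$ gives
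$$\int\chi^2\,\Gamma(Z)\,d\gamma\le4\int Z^2\,\Gamma(\chi)\,d\gamma.$$
Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. We find that $Z$ is constant, so $\mathcal LZ=0$ and $Z=0$. Thus $|\nabla u|^2\le\Psi\le(\kappa-1)/2$, and we integrate over $t$.

For a scalar block, (2) gives $|\nabla_y\partial_zV|\le c_\kappa\partial_z^2V$. Consequently
$$\partial_zV(y',z+c_\kappa|h|)\ge\partial_zV(y,z)\qquad\text{for all }z.$$
After a translation by $-c_\kappa|h|$, the law $\nu(\cdot\mid y')$ has a nonincreasing likelihood ratio with respect to $\nu(\cdot\mid y)$, and hence quantiles that are no larger. Exchanging $y$ and $y'$ completes the proof. ∎

## 4 Worst-Case Constants for Triangular Maps

The dimensions of the blocks play no role in Proposition 2. Only their number enters the bound for the full map.

**Proposition 3 (Triangular Caffarelli bound).** *For $\nu\in\mathcal C_\kappa$ and $m$ blocks of arbitrary dimensions,*
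$$|T(x)-T(x')|\le\sum_{j=1}^m\sigma^{m-j}|x_j-x_j'|,\qquad \operatorname{Lip}(T^{-1})\le\sigma\sqrt{\kappa m}.$$
*For the KR map, $\sigma$ can be replaced by $\rho$.*

*Proof.* Put $\Delta=T(x)-T(x')$. Suppose first that $x$ and $x'$ differ only in block $j$. Then $\Delta_{<j}=0$, and $|\Delta_j|\le|x_j-x_j'|$ by (3). For $i>j$, Proposition 2 gives $|\Delta_i|\le\bar c_\kappa|\Delta_{<i}|$, so $|\Delta_{\le i}|\le\sigma|\Delta_{<i}|$. Changing one block at a time proves the first bound.

For arbitrary $x,x'$, (3) and Proposition 2 give
$$|x_i-x_i'|\le\sqrt\kappa\,\big(|\Delta_i|+\bar c_\kappa|\Delta_{<i}|\big)\le\sigma\sqrt\kappa\,|\Delta|.$$
Summing squares proves the second bound. ∎

For a Gaussian target in $\mathcal C_\kappa$, the map $T$ is a contraction whatever the number of blocks. For general targets, every block can amplify a perturbation by the full factor $\rho$.

**Proposition 4 (Exact worst case).** *For all $\kappa>1$ and $1\le j\le d$, the KR map satisfies*
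$$\sup_{\nu\in\mathcal C_\kappa}\ \sup_x|\partial_jT(x)|=\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^{d-j}.$$

The proof is given in Supplement A.

**Corollary 1.** *For $m$ blocks of arbitrary dimensions,*
$$\rho^{m-1}\le\sup_{\nu\in\mathcal C_\kappa}\operatorname{Lip}(T)\le\sqrt m\,\sigma^{m-1}.$$
*For conditional Brenier maps, this supremum lies between $\sqrt\kappa/2$ and $\sqrt{(\kappa+3)/2}$.*

*Proof.* The upper bounds follow from Proposition 3 and Cauchy-Schwarz, using $1+\sigma^2\le(\kappa+3)/2$ when $m=2$. For the lower bounds, place an $m$-dimensional example from Proposition 4 on one coordinate of each block, and make the other coordinates independent standard Gaussians. All conditionals are then product measures, so their Brenier maps act coordinatewise. ∎

## 5 Typical Inputs and Approximate Flows

The examples behind Proposition 4 use points far in the tails. We now ask what happens at inputs drawn from $\gamma$. Throughout this section $T$ is the KR map.

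**Dimension-Free Moments.** Second-moment estimates of the following kind go back to [21]. They rest on the convexity of entropy along triangular maps [2, 7]. To reach higher moments we use a nonlinear test field that remains triangular. The resulting angle condition is analogous to the $L^p$-dissipativity criterion of Cialdea and Maz'ya [10].

**Proposition 5.** *Let $\nu\in\mathcal C_\kappa$ and $2\le p<p_\kappa:=2(\kappa+1)/(\sqrt\kappa-1)^2$. For every $d$ and $j$,*
$$\mathbb E_\gamma|\partial_jT|^p\le\Big(\frac{\kappa+1}2-\frac{(\kappa-1)\,p}{4\sqrt{p-1}}\Big)^{-1}.$$

*Proof.* The field $w=\partial_jT$ is smooth, and it is bounded by Proposition 3. Also, $\kappa^{-1/2}\le\partial_iT_i\le1$. If $V_i$ is the potential of the first $i$ coordinates of $\nu$, the change of variables formula reads
$$V_i(T_{\le i})-\sum_{l\le i}\log\partial_lT_l=\tfrac12|x_{\le i}|^2+\text{const}.$$
Differentiating in $x_j$ and subtracting consecutive identities shows that $\partial_iw_i$ grows at most linearly.

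Call a $C^1$ field $G$ *admissible* if each $G_i$ depends only on $x_{\le i}$, and $G_i$ and $\partial_iG_i$ have polynomial growth. Put $T^t=T(\cdot+te_j)$ and
$$\delta_t(G)=\langle\nabla V(T^t),G\rangle-\sum_i\frac{\partial_iG_i}{\partial_iT^t_i}.$$
The map $T^t$ pushes $\mathcal N(-te_j,I)$ to $\nu$. For $g=G\circ(T^t)^{-1}$, integration by parts in $y_i$ gives $\int(g_i\partial_iV-\partial_ig_i)\,d\nu=0$. Summing over $i$ yields $\mathbb E_\gamma[e^{-tx_j}\delta_t(G)]=0$. The growth bounds allow differentiation at $t=0$:
$$\mathbb E\langle\nabla^2V(T)w,G\rangle+\mathbb E\sum_i\frac{\partial_iG_i\,\partial_iw_i}{(\partial_iT_i)^2}=\mathbb E[x_j\delta_0(G)].\tag{5}$$

Let $n_i=|w_{\le i}|^2$, with $n_0=0$. Take $G_i=0$ for $i<j$, and
$$G_i=w_i\int_0^1(n_{i-1}+\tau w_i^2)^{p/2-1}\,d\tau\qquad(i\ge j).$$
This field is admissible, since $w$ is bounded and $w_j\ge\kappa^{-1/2}$. Moreover, $G_i$ is nondecreasing in $w_i$, while $n_{i-1}$ does not depend on $x_i$. The sum in (5) is therefore nonnegative.

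The field $x_jG$ is also admissible, and $\delta_0(x_jG)=x_j\delta_0(G)-G_j/w_j$. Hence the right side of (5) equals
$$\mathbb E[G_j/w_j]=\tfrac2p\,\mathbb E\,w_j^{p-2}\le\tfrac2p .$$

By telescoping and Jensen's inequality,
$$\langle w,G\rangle=\int_0^{|w|^2}s^{p/2-1}ds=\frac2p|w|^p,\qquad |G|^2\le\int_0^{|w|^2}s^{p-2}ds=\frac{|w|^{2p-2}}{p-1}.$$
Since $\|\nabla^2V-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$, we obtain
$$\langle\nabla^2V(T)w,G\rangle\ge\Big(\frac{\kappa+1}p-\frac{\kappa-1}{2\sqrt{p-1}}\Big)|w|^p.$$
For $p\ge2$, the coefficient is positive exactly when $\sqrt{p-1}<(\sqrt\kappa+1)/(\sqrt\kappa-1)$, that is, when $p<p_\kappa$. Substituting in (5) gives the claim. ∎

**A Barrier for All Autoregressive Flows.** Moments of high order cannot be bounded in this way. Rare amplifications become typical in a product of many small systems, and approximation does not remove them.

**Proposition 6.** *There are universal constants $c,d_0>0$ with the following property. Let $1<\kappa\le2$, $d\ge d_0$ and $\Lambda=c\,d^{\,c(\kappa-1)^2}$. There exists $\nu\in\mathcal C_\kappa$ on $\mathbb R^d$ such that:*

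*(a) its KR map satisfies $\max_j|\partial_jT|\ge\Lambda$ with $\gamma$-probability at least $1-e^{-\sqrt d}$;*

*(b) every autoregressive flow $F$ with $\operatorname{Lip}(F)\le\Lambda$ satisfies $\mathrm{TV}(F_\sharp\gamma,\nu)\ge1-e^{-\sqrt d}$.*

The proof is given in Supplement B. Since $\mathcal C_2\subset\mathcal C_\kappa$ for $\kappa>2$, a polynomial barrier holds for every $\kappa>1$. The same targets are generated exactly by a $1$-Lipschitz Brenier map.

**Corollary 2.** *For $1<\kappa\le2$ and $d\ge d_0$, with $C_\kappa$ depending only on $\kappa$,*
$$c\,d^{\,c(\kappa-1)^2}\ \le\ \sup_{\nu\in\mathcal C_\kappa}\operatorname{median}_\gamma\Big(\max_j|\partial_jT|\Big)\ \le\ C_\kappa\,d^{(\kappa-1)^2/16}.$$

*Proof.* The lower bound is Proposition 6(a). For the upper bound, apply Proposition 5 with $p=16/(\kappa-1)^2<p_\kappa$, followed by Markov's inequality and a union bound. ∎

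**Conclusion and Future Work.** Caffarelli's dimension-free bound extends to triangular maps with a fixed number of blocks, and fails for autoregressive flows at every condition number above one. Our worst-case constants for the partial derivatives of KR maps are exact. For larger blocks, the amplification per block is determined within a factor $\sqrt3$. At typical inputs, the exponent is determined up to a universal factor for $\kappa\le2$. Its exact value remains open, as does the corresponding exponent for the operator norm of the Jacobian. Our lower bounds also fix the order of the variables, and we do not know whether a single target can be hard for every order.

## Supplementary Material

### A. Proof of Proposition 4

The upper bound is Proposition 3. For the lower bound, we use potentials whose Hessian spectra stay in a compact subset of $(1,\kappa)$. We show by induction on the dimension $n\ge j$ that these give values of $|\partial_jT|$ arbitrarily close to $\rho^{n-j}$. For $n=j$, take $\mathcal N(0,s^2I)$ with $s\uparrow1$.

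Let $V$ be such a potential on $\mathbb R^n$. Fix $y^\circ$, and put $w=\partial_jT(T^{-1}(y^\circ))$. It suffices to find a potential of the same kind on $\mathbb R^{n+1}$ for which the corresponding derivative has norm arbitrarily close to $\rho|w|$ at some point.

**Changing the potential at infinity.** On the plane with orthonormal basis $(w/|w|,0),\,e_{n+1}$, define
$$M=\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&-\sqrt\kappa\,(\kappa-1)\\-\sqrt\kappa\,(\kappa-1)&2\kappa\end{pmatrix}.$$
Its eigenvalues are $1$ and $\kappa$. Extend it by $\frac{\kappa+1}2I$ on the orthogonal complement, and put $M_\eta=(1-\eta)M+\eta\frac{\kappa+1}2I$ for $0<\eta<1$. If $(b,a)\in\mathbb R^n\times\mathbb R$ is the last column of $M_\eta$, then $-\langle b,w\rangle/a\to c_\kappa|w|$ as $\eta\to0$.

For $z=(y,s)$, let $\widetilde V(z)=V(y)+\frac{\kappa+1}4s^2$ and $Q(z)=\frac12\langle M_\eta z,z\rangle$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge e$, set
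$$\chi_R(z)=\chi\Big(\frac{\log|z|}{\log R}\Big),\qquad V_R=\chi_R\widetilde V+(1-\chi_R)Q.$$

On $|z|\ge R$, the function $\widetilde V-Q$ is $O(|z|^2)$ and its gradient is $O(|z|)$. The first two derivatives of $\chi_R$ are $O(1/(|z|\log R))$ and $O(1/(|z|^2\log R))$. Therefore, uniformly in $z$,
$$\nabla^2V_R=\chi_R\nabla^2\widetilde V+(1-\chi_R)M_\eta+O(1/\log R).$$
For large $R$, the potential $V_R$ is of the required kind after normalization. Let $T^R$ be its KR map.

**The first $n$ coordinates.** Evaluate $\partial_jT^R$ at the preimage of $(y^\circ,s)$, and write it as $(w^R,\omega_R(s))$. By triangularity, $w^R$ does not depend on $s$.

The first $n$ conditional distribution functions at $y^\circ$, and their first derivatives, are rational expressions in integrals of $e^{-V_R}$ and $\nabla V_R\,e^{-V_R}$. We have $V_R=\widetilde V$ on $|z|\le R$, and the Hessian bounds give a common Gaussian majorant for these integrands. By dominated convergence, the Jacobian at $y^\circ$ of the first $n$ coordinates of $(T^R)^{-1}$ tends to that of $T^{-1}$. Hence $w^R\to w$ as $R\to\infty$.

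**The last coordinate.** Let $\overline V_R(y)=-\log\int e^{-V_R(y,t)}dt$. Differentiating the last conditional distribution function at a fixed quantile level gives
$$\omega_R(s)=-\int_s^\infty\big\langle\nabla_yV_R(y^\circ,t)-\nabla\overline V_R(y^\circ),\,w^R\big\rangle\,e^{V_R(y^\circ,s)-V_R(y^\circ,t)}\,dt.$$
For $s>R^2$, the inner product is $\langle b,w^R\rangle t$ plus a constant, and $V_R(y^\circ,t)$ is quadratic in $t$ with leading term $at^2/2$. The Gaussian tail asymptotics give
$$\lim_{s\to\infty}\omega_R(s)=-\langle b,w^R\rangle/a.$$

Letting $s\to\infty$, then $R\to\infty$, then $\eta\to0$, the norm of $(w^R,\omega_R(s))$ tends to $\sqrt{1+c_\kappa^2}\,|w|=\rho|w|$. ∎

### B. Proof of Proposition 6

We first construct a measure on $\mathbb R^n$, $n\ge2$, and then take a product of copies. In each conditional, mass is moved between two intervals on opposite sides of the origin. This shifts the central quantiles without changing the central density.

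**Step 1: a perturbed Gaussian.** For $0<\theta\le1/5$, define $w\in\mathbb R^n$ by $w_1=1$ and $w_i=\theta|w_{<i}|$. Set
$$A=|w|=(1+\theta^2)^{(n-1)/2},\qquad u_i=\frac{(w_{<i},0,\dots,0)}{|w_{<i}|}\quad(i\ge2),\qquad u_1=0.$$
Fix once and for all four smooth functions:

- $\zeta:\mathbb R\to[0,1]$ vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$;
- $\chi:\mathbb R\to[0,1]$ satisfies $\chi(0)=1$ and vanishes on $[1,\infty)$;
- $f$ has compact support, and $f(s)=s$ on $[-1,1]$;
- $h$ is odd, is supported in $\{2\le|s|\le3\}$, and satisfies $\int_0^\infty h\,d\gamma_1=1$.

Write $v(y)=(\Phi(y_i)-\frac12)_{i\le n}$, and define
$$U_i(y)=\chi\Big(\sum_{l<i}\zeta(y_l)^2\Big)\,f\big(\langle u_i,v(y)\rangle\big)\,h(y_i),\qquad U=\sum_{i=2}^nU_i.$$

Each of the three factors has its value, gradient and Hessian operator norm bounded by a universal constant. For the first factor, $r=\sum_{l<i}\zeta(y_l)^2$ has a bounded diagonal Hessian, and $|\nabla r|^2\le4\|\zeta'\|_\infty^2r$, where only $r\le1$ matters. For the second factor, use $|u_i|=1$ and the boundedness of $\Phi'$ and $\Phi''$.

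On the support of $U_i$ we have $\zeta(y_i)=1$, so all later terms vanish there together with their derivatives. Thus at most one term contributes at any point. It follows that $|U|$, $|\nabla U|$ and $\|\nabla^2U\|$ are bounded independently of $n$ and $\theta$.

Since $h$ is odd, for small enough $\theta$ the measure
$$\nu_n=(1+\theta U)\gamma_n$$
is a probability measure. Its first $i$ coordinates have law $(1+\theta\sum_{l\le i}U_l)\gamma_i$. The Hessian of its potential is within $C_1\theta$ of $I$, where $C_1$ is universal.

Take $\theta=c_0(\kappa-1)$, with a universal $c_0$ small enough that $C_1\theta\le(\kappa-1)/3$. Then $(1+C_1\theta)/(1-C_1\theta)\le\kappa$. Dilating $\nu_n$ by $\sqrt{1-C_1\theta}\in[\frac12,1]$ places it in $\mathcal C_\kappa$, and the same holds for the products used below. This dilation changes Lipschitz constants by a factor of at most two, so we apply it only at the end.

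**Step 2: the KR map on a central set.** Let
$$K_r=\{v\in\mathbb R^n:\ |v_i|\le r\text{ and }|\langle u_i,v\rangle|\le r\text{ for all }i\}.$$
Vaaler's theorem [27] states that every $n$-dimensional central section of a cube $[-r,r]^k$ has volume at least $(2r)^n$. The matrix $J$ with rows $e_1,\dots,e_n,u_2,\dots,u_n$ maps $K_r$ onto such a section. Since $\det(J^\top J)\le(\operatorname{tr}(J^\top J)/n)^n\le2^n$, we get
$$\operatorname{vol}(K_{1/8})\ge(\sqrt2/8)^n\ge6^{-n}.\tag{6}$$

If $v(y)\in K_{1/4}$, then all $|y_i|<1$ and $U(y)=0$. Hence the law of $v$ under $\nu_n$ coincides with Lebesgue measure on $K_{1/4}$. At such a point, the conditional law of coordinate $i$ is $(1+\theta\langle u_i,v\rangle h)\gamma_1$.

Let $q_i$ be the conditional distribution function of coordinate $i$ at $y_i$, minus $\frac12$. Equivalently, $q_i=\Phi(T^{-1}(y)_i)-\frac12$. On $K_{1/4}$ we obtain
$$q_i(v)=v_i-\theta\langle u_i,v\rangle.\tag{7}$$
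This linear map sends $w$ to $e_1$. Since $x_1=y_1$, whenever $v(T(x))\in K_{1/8}$ we have $\partial_1T_i=w_i\Phi'(y_1)/\Phi'(y_i)$, and so
$$|\partial_1T(x)|\ge A\,\Phi'(1)/\Phi'(0)\ge A/2.\tag{8}$$

**Step 3: approximating one copy.** We claim that every autoregressive flow $F$ on $\mathbb R^n$ with $\operatorname{Lip}(F)\le A/3$ satisfies
$$\mathrm{TV}(F_\sharp\gamma_n,\nu_n)\ge\tau:=\frac{6^{-n}}{120\,nA}.\tag{9}$$

Suppose that $\mu=F_\sharp\gamma_n$ violates (9). Its conditional distribution functions, minus $\frac12$, are $\widetilde q_i=\Phi(F^{-1}(y)_i)-\frac12$. By the triangle inequality for total variation,
$$\mathbb E_{\nu_n}|\widetilde q_i-q_i|\le\mathbb E_{\nu_n}\mathrm{TV}\big(\mu(\cdot\mid y_{<i}),\nu_n(\cdot\mid y_{<i})\big)\le2\,\mathrm{TV}(\mu,\nu_n).$$
Thus $e(v)=|\widetilde q(v)-q(v)|$ has integral less than $2n\tau$ over $K_{1/4}$.

For $v\in K_{1/8}$, the point $v'=v+w/(8A)$ lies in $K_{1/4}$. By (6), we can choose $v$ so that
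$$e(v)+e(v')<4n\tau\,6^n=\frac1{30A}.$$
At both points, (7) gives $|q_i|\le(1+\theta)/4\le0.3$, so $|\widetilde q_i|\le1/3$. It also gives $|q(v)-q(v')|=1/(8A)$.

Let $y,y'$ correspond to $v,v'$. The function $\Phi^{-1}$ is $5$-Lipschitz on $[1/6,5/6]$, and $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz. Therefore
$$|F^{-1}(y)-F^{-1}(y')|\le\frac5A\Big(\frac18+\frac1{30}\Big)<\frac{0.8}A,\qquad |y-y'|\ge\frac{\sqrt{2\pi}}8>0.3.$$
This forces $\operatorname{Lip}(F)>A/3$, which proves (9).

**Step 4: taking products.** Since $A\le2^n$, we have $\tau\ge e^{-C_2n}$ for a universal $C_2$. Choose
$$n=\Big\lfloor\frac{\log d}{8C_2}\Big\rfloor,\qquad N=\lfloor d/n\rfloor,\qquad \nu=\nu_n^{\otimes N}\otimes\gamma_{d-nN}.$$
For $d$ above a universal threshold, $n\ge2$, $\tau^2\ge d^{-1/4}$ and $N\ge2d^{3/4}$. Moreover, for a small enough universal $c$,
$$A\ge e^{(n-1)\theta^2/4}\ge6c\,d^{\,c(\kappa-1)^2}=6\Lambda.$$

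The KR map of $\nu$ acts independently on the $N$ copies. By (6) and (8), the probability that no partial derivative has norm at least $A/2$ is at most $(1-6^{-n})^N\le e^{-\sqrt d}$.

Now let $F$ be an autoregressive flow on $\mathbb R^d$ with $\operatorname{Lip}(F)\le A/3$. Fixing the outputs of earlier copies fixes their inputs. The conditional law of the next $n$ outputs is then the image of $\gamma_n$ under an autoregressive flow with the same Lipschitz bound, so (9) applies to it.

The Hellinger affinity $\mathcal A(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ satisfies $1-\mathcal A\le\mathrm{TV}\le\sqrt{1-\mathcal A^2}$. Each of these conditional laws thus has affinity at most $\sqrt{1-\tau^2}$ with $\nu_n$. Integrating out the copies from last to first gives
$$1-\mathrm{TV}(F_\sharp\gamma,\nu)\le\mathcal A(F_\sharp\gamma,\nu)\le(1-\tau^2)^{N/2}\le e^{-\sqrt d}.$$

After the dilation of Step 1, the two thresholds $A/2$ and $A/3$ remain at least $A/6\ge\Lambda$. This proves (a) and (b). ∎
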